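\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}
\usepackage[a4paper, left=25mm, right=25mm, top=33mm, bottom=33mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Gr}{\mathsf{Gr}}
\newcommand{\proj}[1]{{\sf\Pi}^{#1}}
\newcommand{\rP}{\mathsf{P}}
\newcommand{\X}{{\mathsf X}}
\newcommand{\set}[1]{[\![#1]\!]}
\newcommand{\Vect}{\mathrm{Vect}}
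\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\newcommand{\tp}{{\mathsf T}}

\title[A converse of the mean projection theorem]{On a converse of the mean projection theorem\\ and Gleason's theorem for Grassmannians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kassel and L\'evy computed the first two moments of the minors of the random projection attached to a determinantal point process of finite rank. These moments do not depend on the generic orthonormal basis from which the process is built. On a real or complex space of finite dimension $d$, and for every rank $n$, we find all Borel statistics of the projection whose expectation is the same for almost every basis. New ones exist as soon as $2\le n\le d-2$. They are never polynomial and, for $d\ne 2n$, they require the knowledge of the projection on the whole space. We also extend Gleason's theorem to Grassmannians. For $d\neq 2n$, the bounded functions of an $n$-dimensional subspace whose sum over the coordinate subspaces is the same for all orthonormal bases form a finite-dimensional space. Besides the constants, its irreducible components are those whose Young diagram has more than half of its boxes in the first column.
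\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

That an orthogonal projection is an average of oblique ones has been discovered many times. It is the content of Kirchhoff's formula for the current in a network \cite{Kirchhoff}, it underlies the quadrature rule of Ermakov and Zolotukhin \cite{EZ}, and it appears in the study of determinantal measures by Lyons \cite{Lyons} and of volume sampling by Derezi\'nski and Warmuth \cite{DW}. Kassel and L\'evy \cite{KL-Grass,KL} showed that it remains true for all exterior powers, and computed the corresponding variances.

We start by recalling their result in finite dimension. Let $\K$ be $\R$ or $\CC$, let $1\le n<d$ be integers, and let $H$ be the subspace $\K^n\times\{0\}$ of $E=\K^d$. Inner products are linear in the second variable, and $\set{d}=\{1,\ldots,d\}$. Given an orthonormal basis $(e_x)_{x\in\set d}$ of $E$ and $X\subseteq\set d$, we put $E_X=\Vect(e_x : x\in X)$. The basis defines a determinantal point process $\X$, the random $n$-element subset of $\set d$ with law
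\[\mathbb P(\X=X)=\det\big(\langle e_x,\proj{H}e_y\rangle\big)_{x,y\in X},\]
where $\proj{V}$ denotes the orthogonal projection on a subspace $V$. We call the basis \emph{generic} if these $\binom dn$ probabilities are all positive. The projection $\rP_\X$ on $H$ with kernel $E_\X^\perp$ is almost surely well defined, and in the decomposition $E=H\oplus H^\perp$ it reads
\[\rP_\X=\begin{pmatrix} I_n& A_\X\\ 0&0\end{pmatrix}.\]

\begin{theorem}[Kassel--L\'evy]\label{thm:KL}
Every non-empty minor of $A_\X$ has mean zero. If the basis is generic, then the minors of $A_\X$, including the empty minor $1$, are orthonormal random variables.
\end{theorem}

The first assertion says that $\E[\bigwedge\rP_\X]=\bigwedge\proj{H}$. The second is a polarized form of the variance formula of \cite[Theorem 2.2]{KL}, with the same proof, which we recall in Section~\ref{sec:converse}.

The law of $\rP_\X$ depends very much on the basis, and yet the basis has disappeared from these moments. This suggests a question which does not seem to have been raised: \emph{which statistics of the random projection have an expectation that does not depend on the basis?} Let us call them \emph{universal}.

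For $n=1$, this question turns out to be a celebrated one in disguise. It asks for the functions on the unit sphere that have the same sum over all orthonormal bases. Gleason's theorem \cite{Gleason} says that for $d\ge 3$ the bounded ones are quadratic forms, so that the mean and the covariance are all there is. For general $n$, one is led to the functions on the Grassmannian that have the same sum over the coordinate subspaces of all orthonormal bases. By analogy, one might expect only the quadratic forms on $\bigwedge^nE$, which account for Theorem~\ref{thm:KL}.

This guess is wrong, as can be read from a paper of Kurihara and Okuda on designs \cite{KO}, which is the closest earlier work that we know. Functions on a Grassmannian decompose into irreducible components indexed by partitions, and quadratic forms correspond to the partitions $(1^k)$. In the complex case, these authors proved that the coordinate subspaces integrate exactly the components $(1^k)$, and also the components $(2,1^{k-1})$ with $k\geq 2$. A neighbouring problem, with a tensor product in place of an exterior power, was treated by Wallach \cite{Wallach}. He showed that invariance of the sum over product bases leaves room for an infinite-dimensional family of solutions, so that there is no analogue of Gleason's theorem for such bases.

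The purpose of this note is to answer the question, over $\R$ and over $\CC$. Theorem~\ref{thm:strength} gives the complete list of the components that the coordinate subspaces integrate exactly. Theorem~\ref{thm:gleason} extends Gleason's theorem to Grassmannians, for bounded functions with no measurability assumption and for Borel functions with no boundedness assumption. When $d=2n$, it concerns the functions invariant under orthogonal complement. The universal Borel statistics are listed in Corollary~\ref{cor:universal}. Finally, in Section~\ref{sec:converse}, we return to the continuous setting of \cite{KL}. There we prove that, among continuous statistics of the interpolants of finitely many functions, the identities of Kassel and L\'evy are the only ones that hold on every underlying space (Theorem~\ref{thm:continuous}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{The classification theorem}\label{sec:classification}

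Let $\Gr_n(E)$ be the set of $n$-dimensional subspaces of $E$. This set and the set of orthonormal bases carry their invariant probability measures. Borrowing Gleason's terminology, we call $\phi:\Gr_n(E)\to\CC$ a \emph{frame function} of \emph{weight} $w\in\CC$ if every orthonormal basis satisfies
\begin{equation}\label{eq:frame}
\sum_{X\subseteq\set d,\ |X|=n}\phi(E_X)=w.
\end{equation}
When $d=2n$, we say that $\phi$ is \emph{even} if $\phi(V^\perp)=\phi(V)$ for all $V$, and \emph{odd} if $\phi(V^\perp)=-\phi(V)$. Every odd function is trivially a frame function of weight $0$, so that only the even part matters.

Let $\cF$ be the complex vector space spanned by the constants and by the functions
\begin{equation}\label{eq:defF}
V\longmapsto \det\big(\langle u_i,\proj{V}v_j\rangle\big)_{1\le i,j\le m}\ \, Q(\proj{V}),
\end{equation}
where $m\ge1$, the vectors $u_1,\ldots,u_m,v_1,\ldots,v_m\in E$ satisfy $\langle u_i,v_j\rangle=0$ for all $i,j$, and $Q$ is a polynomial \emph{of degree at most $m-1$} in the entries of a $d\times d$ matrix. The determinant vanishes if $m>n$, so that $\cF$ has finite dimension.

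\begin{theorem}\label{thm:gleason}
Every element of $\cF$ is a frame function. Conversely, let $\phi:\Gr_n(E)\to\CC$ be a function, assumed to be even if $d=2n$.
\begin{enumerate}
\item If $\phi$ is a bounded frame function, then $\phi\in\cF$.
\item If $\phi$ is Borel and, for some $w$, satisfies \eqref{eq:frame} for almost every orthonormal basis, then it is almost everywhere equal to an element of $\cF$.
\end{enumerate}
\end{theorem}

A non-negative frame function is bounded by its weight. For $n=1$, the first assertion is thus Gleason's theorem in finite dimension, which our proof uses.

Let us translate this in terms of the random projection. For $A\in\K^{n\times(d-n)}$, set
\[V_A=\{(h,A^*h):h\in\K^n\}\ \text{ and }\ D(A)=\det(I_n+AA^*).\]
The map $A\mapsto V_A$ is a diffeomorphism onto $\Omega=\{V\in\Gr_n(E): V\cap H^\perp=0\}$, an open set of full measure. The columns of $(I_n\ \, A)^*(I_n+AA^*)^{-1/2}$ form an orthonormal basis of $V_A$, in which the compression of $\proj{H}$ has matrix $(I_n+AA^*)^{-1}$. Hence, if $E_X\in\Omega$, then $E_X=V_{A_X}$ and $\mathbb P(\X=X)=1/D(A_X)$, and otherwise $\mathbb P(\X=X)=0$. For every function $\Phi$ on $\K^{n\times(d-n)}$ and every basis, we get
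\begin{equation}\label{eq:dictionary}
\E[\Phi(A_\X)]=\sum_{|X|=n}\phi(E_X),\quad\text{where } \phi(V_A)=\frac{\Phi(A)}{D(A)} \text{ and } \phi=0 \text{ outside }\Omega.
\end{equation}
We say that a Borel function $\Phi:\K^{n\times(d-n)}\to\CC$ is \emph{universal} if this expectation has the same value for almost every orthonormal basis. For a continuous $\Phi$, it then has this value for every generic basis. Since each $E_X$ is uniformly distributed when the basis is, Theorem~\ref{thm:gleason} has the following immediate consequence.

\begin{corollary}\label{cor:universal}
If $d\ne2n$, a Borel function $\Phi$ is universal if and only if $\Phi(A)=D(A)\phi(V_A)$ almost everywhere for some $\phi\in\cF$. If $d=2n$, the same holds with $\phi$ the sum of an element of $\cF$ and of an odd Borel function.
\end{corollary}

For example, let $\sigma_1,\ldots,\sigma_n$ be the non-zero singular values of $\rP_\X$, and put $\eta=\sum_i\sigma_i^{-2}-n^2/d$. Then, for every generic basis,
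\begin{equation}\label{eq:example}
\E\Big[(\sigma_1\cdots\sigma_n)^2\,\eta^2-\tbinom{d-2}{n-1}\,\eta\Big]=0.
\end{equation}
Indeed, $\eta=\sum_{x\in\X}c_x$, where the numbers $c_x=\|\proj{H}e_x\|^2-n/d$ add up to $0$, and both terms have mean $\binom{d-2}{n-1}\sum_xc_x^2$. For $2\le n\le d-2$, this statistic is not a polynomial in $A_\X$, so that it is not covered by Theorem~\ref{thm:KL}. To see it, take $A=\diag(t,s,0,\ldots)$: as a function of $t$, the statistic is a polynomial plus $(1+s^2-\binom{d-2}{n-1})/(1+t^2)$.

The map $V\mapsto V^\perp$ preserves frame functions, and multiplies the determinant in \eqref{eq:defF} by $(-1)^m$. It therefore suffices to prove Theorem~\ref{thm:gleason} when
\[2n\le d,\]
which we assume until the end of Section~\ref{sec:regularity}.

Let $\kappa=(\kappa_1\ge\cdots\ge\kappa_\ell>0)$ be a partition, of length $\ell=\ell(\kappa)$ and size $|\kappa|=\sum_i\kappa_i$. For a matrix $M$, we denote by $\Delta_k(M)$ its upper left $k\times k$ minor, and set $\Delta_\kappa=\prod_{k=1}^{\ell}\Delta_k^{\kappa_k-\kappa_{k+1}}$, with $\kappa_{\ell+1}=0$. For $1\le\ell\le n$, let $\cV_\kappa$ be the span of the functions
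\begin{equation}\label{eq:hw}
V\longmapsto\Delta_\kappa(a^\tp\,\proj{V}\,b),
\end{equation}
where $a$ and $b$ are complex $d\times\ell$ matrices of rank $\ell$ such that $a^\tp b=0$, and such that $b=a$ if $\K=\R$. Let $\cV_\varnothing$ be the space of constants. We will use the classical decomposition
\begin{equation}\label{eq:decomposition}
L^2(\Gr_n(E))=\widehat{\bigoplus_{\ell(\kappa)\le n}}\ \cV_\kappa
\end{equation}
into irreducible and pairwise non-isomorphic representations of $\mathrm O(d)$ or $\mathrm U(d)$, see \cite{JC} and \cite[\S12.3.2]{GW}. It is usually stated in terms of highest weights, namely $2\kappa$ for $\K=\R$ and $(\kappa_1,\ldots,\kappa_\ell,0,\ldots,0,-\kappa_\ell,\ldots,-\kappa_1)$ for $\K=\CC$. The two descriptions agree, because \eqref{eq:hw} is a highest weight vector of this weight for a suitable pair $(a,b)$, and the allowed pairs form a single orbit of the complexified group. Note that for $d=2n$, the elements of $\cV_\kappa$ have the parity of $|\kappa|$.

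\begin{theorem}\label{thm:strength}
Assume $2n\le d$, and let $\kappa$ be a non-empty partition with at most $n$ parts. The space $\cV_\kappa$ consists of frame functions if and only if
\[|\kappa|<2\ell(\kappa),\qquad\text{or}\qquad d=2n\ \text{ and }\ |\kappa|\text{ is odd.}\]
\end{theorem}

The partitions found in \cite{KO} are those of the first family for which $|\kappa|\le\ell(\kappa)+1$. To measure the size of this family, recall that each $\cV_\kappa$ contains exactly one line fixed by the stabilizer of $H$. Thus, for $2n<d$, the universal functions of the singular values of $\rP_\X$ form, up to null sets, a space of dimension $1+\sum_{j=0}^{n-1}(n-j)\,\mathrm p(j)$, where $\mathrm p(j)$ is the number of partitions of $j$. Theorem~\ref{thm:KL} provides $n+1$ of these dimensions.

The proof of Theorem~\ref{thm:strength} rests on the next two statements. The first is an instance of the orthogonality of the eigenspaces of the Johnson scheme \cite{Delsarte}, and we give a direct argument.

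\begin{lemma}\label{lem:vanishing}
The function \eqref{eq:defF} is a frame function of weight $0$.
\end{lemma}

\begin{proof}
Fix an orthonormal basis. As a function of $X$, the quantity $Q(\proj{E_X})$ is a linear combination of indicators of events $\{I\subseteq X\}$ with $|I|<m$. It is therefore enough to show that for such an $I$, the sum of the determinant over the $n$-element sets $X\supseteq I$ is zero.

Let $a=(\langle u_i,e_x\rangle)_{x,i}$ and $b=(\langle e_x,v_j\rangle)_{x,j}$, so that $a^\tp b=0$, and let $1_X$ be the diagonal matrix of the indicator of $X$. By the Cauchy--Binet formula, there are numbers $c_J$ such that
\[\det\big(a^\tp\diag(z_1,\ldots,z_d)\,b\big)=\sum_{|J|=m}c_J\prod_{x\in J}z_x.\]
Our determinant is $\det(a^\tp1_Xb)$, so that the sum to be computed is $\sum_Jc_J\,\#\{X: X\supseteq I\cup J,\ |X|=n\}$. The cardinality depends on $J$ only through $|I\cap J|$. On the other hand, for all $t$,
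\[\sum_{|J|=m}c_J\,t^{|I\cap J|}=\det\big(a^\tp b+(t-1)a^\tp1_Ib\big)=(t-1)^m\det(a^\tp1_Ib)=0,\]
because $1_I$ has rank less than $m$. Hence the $c_J$ with a given value of $|I\cap J|$ add up to $0$.
\end{proof}

\begin{proposition}\label{prop:nonvanishing}
Let $\kappa$ be a partition of length $\ell\in\set n$ such that $|\kappa|\ge2\ell$. If $d=2n$, assume that $|\kappa|$ is even. Then there exists $\phi\in\cV_\kappa$ whose sum over the coordinate subspaces of the canonical basis is not zero.
\end{proposition}

\begin{proof}
Let $\mathcal P$ be the span of the polynomials $M\mapsto\Delta_\kappa(g^\tp Mg)$, with $g\in \mathrm{GL}_\ell(\CC)$, on the space of complex symmetric $\ell\times\ell$ matrices. If $F\in\mathcal P$, and if $a$ is a complex $d\times\ell$ matrix of rank $\ell$ with $a^\tp a=0$, then $\phi(V)=F(a^\tp\proj{V}a)$ belongs to $\cV_\kappa$, for both values of $\K$. We will choose $F$ and $a$ in such a way that the sum factorizes.

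Let $g$ be a real matrix with no vanishing minor. By the Cauchy--Binet formula, $\Delta_k(g^\tp\diag(\xi)g)$ is a combination of all the monomials $\prod_{i\in I}\xi_i$ with $|I|=k$, with positive coefficients. The polynomial $\Delta_\kappa$ has one factor $\Delta_k$ for each column of length $k$ of the diagram of $\kappa$. Let us choose the sets $I$ for the successive columns to be consecutive arcs of $\Z/\ell\Z$. Since $|\kappa|\ge2\ell$, each index is covered at least twice. Thus $\Delta_\kappa(g^\tp\diag(\xi)g)$ contains a monomial $\xi_1^{\nu_1}\cdots\xi_\ell^{\nu_\ell}$ with all $\nu_i\ge2$.

We split $\set\ell$ into blocks, by matching in pairs as many as possible of the indices $i$ for which $\nu_i$ is odd, and leaving the other indices alone. After relabelling, the blocks are intervals. Let $\ell_j\in\{1,2\}$ be the size of the $j$-th block and $N_j$ the sum of the $\nu_i$ over it. All the $N_j$ are even, with the exception of one singleton when $|\kappa|$ is odd.

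The restrictions of the elements of $\mathcal P$ to block diagonal matrices $\bigoplus_jM_j$ form a space which is stable under $\prod_j\mathrm{GL}_{\ell_j}(\CC)$. It contains the multihomogeneous components of its elements, and its part of multidegree $(N_j)_j$ is not zero, by the choice of $\nu$. By the Lie--Kolchin theorem, this part contains a common eigenvector of the upper triangular matrices of the group. Such a polynomial is invariant under $M_j\mapsto u^\tp M_ju$ for $u$ upper unitriangular, and is a monomial on diagonal matrices. By Gaussian elimination, it is a monomial in the upper left minors of the $M_j$. We have found $F\in\mathcal P$ such that
\[F\Big(\bigoplus_jM_j\Big)=\prod_j\Delta_{\alpha^j}(M_j),\]
where $\alpha^j$ is a partition of $N_j$. Since the elements of $\mathcal P$ vanish on singular matrices, $\alpha^j$ has exactly $\ell_j$ parts.

To each block we now attach a matrix $a_j$ with $\ell_j$ independent columns and $a_j^\tp a_j=0$, and we compute $Z_j(z)=\sum_Yz^{|Y|}\Delta_{\alpha^j}(a_j^\tp1_Ya_j)$, where $Y$ runs over all sets of rows of $a_j$. Replacing $Y$ by its complement changes the sign of $a_j^\tp1_Ya_j$.
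\begin{itemize}
\item For a singleton with $N_j$ even, take $a_j=(1,\ii)^\tp$. Then $Z_j(z)=2z$.
\item For a singleton with $N_j$ odd, take $a_j=(\sqrt2,\ii,\ii)^\tp$. Then $Z_j(z)=(2^{N_j}-2)(z-z^2)$, and $N_j\ge3$.
\item For a pair, with $\alpha^j=(\alpha_1,\alpha_2)$, take $a_j$ with rows $(\sqrt2,0)$, $(0,\sqrt2)$, $(\ii,\ii)$, $(\ii,-\ii)$. Since $\alpha_2\ge1$, only the sets with $|Y|=2$ contribute. For $Y=\{1,2\}$, $\{1,3\}$, $\{1,4\}$, the pair $(\Delta_1,\Delta_2)$ equals $(2,4)$, $(1,-2)$, $(1,-2)$. Since $N_j$ is even,
\[Z_j(z)=2^{\alpha_2+1}\big(2^{\alpha_1}+2(-1)^{\alpha_2}\big)z^2,\]
and $\alpha_1\ge N_j/2\ge3$.
\end{itemize}
Let $a$ be the direct sum of the $a_j$, completed by zero rows. There is enough room for this: we have used $2\ell\le d$ rows if $|\kappa|$ is even, and $2\ell+1$ rows if $|\kappa|$ is odd, in which case $d>2n$. Up to a non-zero factor, $\sum_{|X|=n}F(a^\tp1_Xa)$ is the coefficient of $z^n$ in
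\[z^\ell(1+z)^{d-2\ell}\qquad\text{or}\qquad z^\ell(1-z)(1+z)^{d-2\ell-1},\]
according to the parity of $|\kappa|$. This coefficient is $\binom{d-2\ell}{n-\ell}$ in the first case and $\frac{d-2n}{d-2\ell}\binom{d-2\ell}{n-\ell}$ in the second. Neither is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strength}]
We first check that
\begin{equation}\label{eq:inclusion}
\cV_\kappa\subseteq\cF\quad\text{if }\ |\kappa|<2\ell(\kappa).
\end{equation}
In this case \eqref{eq:hw} is of the form $\det(a^\tp\proj{V}b)\,Q(\proj{V})$ with $\deg Q\le|\kappa|-\ell<\ell$. For $\K=\CC$, this is a function of type \eqref{eq:defF}. For $\K=\R$, write $(a^\tp,b)=(a_0^\tp g^{-1},gb_0)$, with $a_0$ and $b_0$ real and $g\in\mathrm{GL}_d(\CC)$. With $a_0$, $b_0$ and $Q$ fixed, the function $\det(a_0^\tp g^{-1}\proj{V}gb_0)\,Q(\proj{V})$ depends rationally on $g$ and lies in $\cF$ for real $g$, hence for all $g$.

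By \eqref{eq:inclusion}, Lemma~\ref{lem:vanishing} and the remark on odd functions, the stated condition is sufficient. Conversely, the elements of $\cV_\kappa$ have mean zero. Averaging \eqref{eq:frame} over all bases shows that a frame function in $\cV_\kappa$ has weight $0$, and Proposition~\ref{prop:nonvanishing} shows that the condition is necessary.
\end{proof}

To go from there to Theorem~\ref{thm:gleason}, we need to know that frame functions are automatically regular. The following statement is proved in the next section.

\begin{theorem}\label{thm:regularity}
Under the assumptions of Theorem~\ref{thm:gleason}, the function $\phi$ is continuous in case~{\rm(1)}, and square integrable in case {\rm(2)}.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:gleason}]
The direct assertion follows from Lemma~\ref{lem:vanishing}. The square integrable functions which, for some $w$, satisfy \eqref{eq:frame} for almost every basis form a closed invariant subspace of $L^2(\Gr_n(E))$. Since \eqref{eq:decomposition} has no multiplicities, this subspace is the closed sum of the $\cV_\kappa$ that it contains. By continuity, these $\cV_\kappa$ consist of frame functions, so that apart from $\cV_\varnothing$ they are listed in Theorem~\ref{thm:strength}.

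By Theorem~\ref{thm:regularity}, $\phi$ belongs to this subspace. If $d=2n$, it has no component with $|\kappa|$ odd. By \eqref{eq:inclusion}, it is almost everywhere equal to an element of $\cF$. In case (1), it is continuous, and the equality holds everywhere.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{The regularity theorem}\label{sec:regularity}

We begin with the Borel case, which relies on the smoothing effect of repeated orbital averages, in the spirit of \cite{Ragozin}.

\begin{proof}[Proof of Theorem \ref{thm:regularity} in case {\rm(2)}]
Subtracting a constant, we may assume that $w=0$. Let $G$ be $\mathrm{SO}(d)$ or $\mathrm U(d)$, and let the $E_X$ refer to the canonical basis, so that $\sum_X\phi(gE_X)=0$ for almost every $g\in G$. Let $G_X$ be the identity component of the stabilizer of $E_X$, and $\mathfrak g_X$ its Lie algebra.

Fix two $n$-element sets $X$ and $X'\notin\{X,X^c\}$. Join two elements of $\set d$ if they lie on the same side of $X$, or on the same side of $X'$. The resulting graph is connected. For each edge, $\mathfrak g_X$ or $\mathfrak g_{X'}$ contains the copy of $\mathfrak{so}(2)$ or $\mathfrak u(2)$ acting on the two corresponding coordinates. Hence $\mathfrak g_X$ and $\mathfrak g_{X'}$ generate the Lie algebra $\mathfrak g$ of $G$.

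The sum of the spaces $\mathrm{Ad}(h)(\mathfrak g_X+\mathfrak g_{X'})$, for $h$ in the group generated by $G_X$ and $G_{X'}$, is stable under brackets with $\mathfrak g_X$ and $\mathfrak g_{X'}$. It is therefore equal to $\mathfrak g$, and finitely many elements $h_i$ suffice. The map $(k_i,k_i')_i\mapsto\prod_ih_ik_ik_i'h_i^{-1}$, with $k_i\in G_X$ and $k_i'\in G_{X'}$, is then a submersion at the identity. It follows that for some $L$, the multiplication map $(G_X\times G_{X'})^L\to G$ is a submersion at one point, hence almost everywhere by analyticity. It thus sends the Haar measure to an absolutely continuous measure.

Let $p$ and $p'$ be the orthogonal projections of $L^2(G)$ on the functions that are right invariant under $G_X$ and $G_{X'}$. We have shown that $(pp')^L$ is the convolution with an integrable function, hence a compact operator. So are $(pp'p)^L$, the non-negative operator $pp'p=(p'p)^*(p'p)$, and finally $p'p$.

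For a Borel set $B\subseteq\Gr_n(E)$ of measure $|B|$, let $f$ and $f'$ be the indicators of $\{g:gE_X\in B\}$ and $\{g:gE_{X'}\in B\}$. As $|B|\to0$, the unit vector $|B|^{-1/2}f$ tends weakly to $0$. Therefore
\begin{equation}\label{eq:small}
\mathrm{Haar}\{g: gE_X\in B,\ gE_{X'}\in B\}=\langle f',p'pf\rangle=o(|B|).
\end{equation}
Now let $N=\binom dn$ and $B_t=\{|\phi|>t\}$. For almost every $g$ such that $gE_X\in B_{Nt}$, there is some $X'\notin\{X,X^c\}$ such that $gE_{X'}\in B_t$. Here we use, when $d=2n$, that the terms indexed by $X$ and $X^c$ are equal. By \eqref{eq:small}, we have $|B_{Nt}|\le N^{-3}|B_t|$ for all large $t$, so that $\phi$ is square integrable.
\end{proof}

We turn to the bounded case, in which we cannot integrate. We will use Gleason's theorem \cite{Gleason} in the following form: \emph{for $d\ge3$, a bounded frame function on $\Gr_1(\R^d)$, seen as a function on the unit sphere, is the restriction of a quadratic form}. It reduces to the original statement on non-negative functions by adding constants to the real and imaginary parts.

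Let $\TT=\R/2\pi\Z$, and let $\cT_k$ be the space of trigonometric polynomials of degree at most $k$. Let ${\sf I}_k$ be the projection on $\cT_k$ given by interpolation at $2k+1$ equidistant points. It acts on arbitrary functions on $\TT$, and we set ${\sf J}_k=1-{\sf I}_k$. All norms in the rest of this section are supremum norms, or the associated operator norms.

By a \emph{circle} of $\Gr_n(E)$, we mean a curve $\theta\mapsto Y\oplus\K(\cos\theta\,u+\sin\theta\,v)$, where $\dim Y=n-1$ and $u,v$ are orthonormal vectors of $Y^\perp$. We say that a function has \emph{degree at most $k$} if its restriction to every circle belongs to $\cT_k$. The heart of the matter is a statement on planes in $\R^4$.

To handle these, we identify $\R^4$ with the quaternions, and the sphere $S^2$ with the imaginary unit quaternions. For $x,z\in S^2$, the set $W(x,z)=\{h: xh=hz\}$ is a plane, whose orthogonal is $W(x,-z)=W(-x,z)$. For unit quaternions $p$ and $q$, we have $W(pxp^{-1},qzq^{-1})=pW(x,z)q^{-1}$, and a direct computation gives
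\[W\big(e^{\qi(\theta'+\theta)}\qj,\ e^{\qi(\theta'-\theta)}\qj\big)=\R\, e^{\qi\theta}\oplus\R\, e^{\qi\theta'}\qj.\]
The maps $h\mapsto phq^{-1}$ are all the rotations of $\R^4$. Hence, to every pair $(c,c')$ of great circles of $S^2$ parametrized by arc length corresponds a positively oriented orthonormal basis $(e_1,\ldots,e_4)$, and conversely, in such a way that
\begin{equation}\label{eq:torus}
W\big(c(\theta'+\theta),c'(\theta'-\theta)\big)=\Vect(\cos\theta\,e_1+\sin\theta\,e_2,\ \cos\theta'\,e_3+\sin\theta'\,e_4).
\end{equation}

\begin{proposition}\label{prop:wave}
For every $k$ there exists $k'$ with the following property. Let $\psi$ be a bounded function on $\Gr_2(\R^4)$. Assume that for every orthonormal basis, the value $g(\theta,\theta')$ of $\psi$ at the right-hand side of \eqref{eq:torus} satisfies $({\sf J}_k\otimes{\sf J}_k)g=0$. Then $\psi$ has degree at most $k'$.
\end{proposition}

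The assumption is a kind of wave equation on $S^2\times S^2$. If $\psi$ changed sign under a small rotation of the first variable, then it would change sign under a displacement of the second by the same distance in any direction. An equilateral triangle forbids this. The proof turns this into a resolvent estimate, of the type used by Kato \cite{Kato} for holomorphic semigroups.

\begin{proof}
Let $\cW$ be the space of bounded functions $F$ on $\TT^2$ such that $g(\theta,\theta')=F(\theta'+\theta,\theta'-\theta)$ is annihilated by ${\sf J}_k\otimes{\sf J}_k$. This condition means that
\[g=({\sf I}_k\otimes1)g+({\sf J}_k\otimes{\sf I}_k)g,\]
or equivalently that $g$ is the sum of a function which is in $\cT_k$ in the first variable and of one which is in $\cT_k$ in the second. Thus $\cW$ is closed and invariant under translations. By Bernstein's inequality applied to the two terms, there is $C>0$, depending only on $k$, such that
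\[|g(\theta+s,\theta'+s)-g(\theta+s,\theta')-g(\theta,\theta'+s)+g(\theta,\theta')|\le C|s|\,\|g\|.\]
If $\tau_s$ and $\rho_s$ denote the translations by $s$ of the first and second variables of $F$, this reads $\|(\tau_s+\tau_{-s}-\rho_s-\rho_{-s})F\|\le C|s|\|F\|$. Consequently,
\[\|(\rho_s+1)^2F\|\le\|(\tau_s+1)^2F\|+C|s|\|F\|\le2\|(\tau_s+1)F\|+C|s|\|F\|.\]
For any linear isometry $U$, the identity $U^6-1=6(U-1)+\sum_{j=1}^5(U^j-1)(U-1)$ gives the Landau type inequality $6\|(U-1)F\|\le2\|F\|+15\|(U-1)^2F\|$. With $U=-\rho_s$, we obtain
\begin{equation}\label{eq:landau}
6\|(\rho_s+1)F\|\le(2+15C|s|)\|F\|+30\|(\tau_s+1)F\|\qquad\text{for all }F\in\cW.
\end{equation}

Let $\cY$ be the Banach space of bounded functions $y$ on $\TT\times S^2$ such that $(\alpha,\beta)\mapsto y(\alpha,c'(\beta))$ belongs to $\cW$ for every great circle $c'$. It depends only on $k$. The translations $\tau_s$ of the first variable act on it isometrically. Let $0<|s|\le1$. Every point $z_1\in S^2$ is a vertex of an equilateral spherical triangle $z_1z_2z_3$ of side $|s|$. Writing $y_i=y(\alpha,z_i)$, we have $2y_1=(y_1+y_2)+(y_1+y_3)-(y_2+y_3)$. Applying \eqref{eq:landau} along the three sides, we find $4\|y\|\le(2+15C|s|)\|y\|+30\|(\tau_s+1)y\|$. Hence, with $s_0=\min(1,\frac1{15C})$,
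\begin{equation}\label{eq:resolvent}
\|y\|\le30\,\|(\tau_s+1)y\|\qquad\text{for all }y\in\cY\text{ and }|s|\le s_0.
\end{equation}

Let $\mathcal B$ be the commutative Banach algebra of operators on $\cY$ generated by all the $\tau_s$, and let $\omega$ be a character of $\mathcal B$. Then $\chi(s)=\omega(\tau_s)$ is a $2\pi$-periodic homomorphism from $\R$ to $\mathrm U(1)$, not known to be measurable. For $t>1$, the operator $(t\chi(s)-\tau_s)^{-1}$ belongs to $\mathcal B$, and applying $\omega$ shows that its norm is at least $1/(t-1)$. Thus $\chi(s)$ is an approximate eigenvalue of $\tau_s$, and \eqref{eq:resolvent} gives $|\chi(s)+1|\ge1/30$ for $|s|\le s_0$.

The limit points of $\chi(s)$ as $s\to0$ form a closed subgroup of $\mathrm U(1)$ which does not contain $-1$, and which therefore has a finite order $m$. Then $\chi(s)=\chi(s/m)^m\to1$ as $s\to0$. So $\chi$ is continuous, and $\chi(s)=e^{\ii js}$ for an integer $j$ with $|j|\le k_0=\lfloor\pi/s_0\rfloor$.

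It follows that $\mathcal B$ has finitely many characters, labelled by some of these integers $j$. They take distinct values $e^{\ii j}$ at $\tau_1$. Let $\pi_j\in\mathcal B$ be the corresponding Riesz idempotents of $\tau_1$, whose sum is $1$. For every $s$, the element $\pi_j(\tau_s-e^{\ii js})$ is annihilated by all characters. Hence $e^{-\ii js}\tau_s$ restricts to an invertible isometry of $\pi_j\cY$ with spectrum $\{1\}$. By a theorem of Gelfand \cite{Gelfand}, an invertible isometry of a Banach space with spectrum $\{1\}$ is the identity. Thus $\tau_s=\sum_je^{\ii js}\pi_j$, and every $y\in\cY$ belongs to $\cT_{k_0}$ in its first variable.

By assumption and by \eqref{eq:torus}, $y(\alpha,z)=\psi(W(c(\alpha),z))$ defines an element of $\cY$ for every great circle $c$. Hence $\psi(W(c(\alpha),c'(\beta)))$ is in $\cT_{k_0}$ as a function of $\alpha$. Quaternionic conjugation is an isometry of $\R^4$ which exchanges $W(x,z)$ and $W(z,x)$, so that the same is true in $\beta$. This function is therefore a trigonometric polynomial in $(\alpha,\beta)$, of degree at most $k_0$ in each variable. Every circle of $\Gr_2(\R^4)$ is obtained by setting $\theta'=0$ in \eqref{eq:torus}, and we may take $k'=2k_0$.
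\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regularity} in case {\rm(1)}]
We show that $\phi$ has degree at most $k_n$, for some $k_n\ge2$ depending only on $n$. This is enough. Indeed, by Bernstein's inequality, $\phi$ is then uniformly Lipschitz along circles, and two subspaces with principal angles $\theta_1,\ldots,\theta_n$ are joined by $n$ arcs of circles of these lengths.

If $\K=\CC$, any circle consists of complexifications of subspaces of the real span of some orthonormal basis. On these subspaces, $\phi$ defines a bounded frame function on $\Gr_n(\R^d)$, which is even if $d=2n$. We may thus assume that $\K=\R$, and we argue by induction on $n$. For $n=1$ and $d\ge3$, we apply Gleason's theorem. For $n=1$ and $d=2$, an even frame function is constant.

Consider next the case $(n,d)=(2,4)$. The function $f(x,z)=\phi(W(x,z))$ is even in each variable. The coordinate planes of the basis $(1,\qi,\qj,\qk)$ are $W(\qi,\pm\qi)$, $W(\qj,\pm\qj)$ and $W(\qk,\pm\qk)$. Rotating this basis, we find that $\sum_{l=1}^3f(x_l,z_l)=w/2$ for any two orthonormal bases $(x_l)$ and $(z_l)$ of $\R^3$. Exchanging $z_1$ and $z_2$ gives
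\[f(x_1,z_1)-f(x_2,z_1)-f(x_1,z_2)+f(x_2,z_2)=0\]
whenever $x_1\perp x_2$ and $z_1\perp z_2$. Since any two points of $S^2$ are orthogonal to a third, this relation extends by telescoping to all $x_1,x_2,z_1,z_2$. Thus $f(x,z)=f_1(x)+f_2(z)$, where $f_1$ and $f_2$ are bounded frame functions on $\Gr_1(\R^3)$. They are quadratic forms, and by \eqref{eq:torus}, $\phi$ has degree at most $2$.

In all remaining cases, $n\ge2$ and $d-n\ge3$. Let $(v_1,v_2)$ and $(w_1,w_2)$ be two orthonormal bases of the same plane $P$. For $Y\in\Gr_{n-1}(P^\perp)$, set
\[\phi'(Y)=\phi(Y\oplus\R v_1)+\phi(Y\oplus\R v_2)-\phi(Y\oplus\R w_1)-\phi(Y\oplus\R w_2).\]
Complete the two bases of $P$ by the same basis of $P^\perp$, and subtract the two relations \eqref{eq:frame}. The subspaces that contain $P$ or are orthogonal to it cancel, so that $\phi'$ is a bounded frame function of weight $0$. It is even if $d=2n$. By induction, it has degree at most $k=k_{n-1}$.

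Now fix a subspace $Z$ of dimension $n-2$, orthonormal vectors $e_1,e_2\in Z^\perp$, and $\theta_0\in\TT$. Put $u_\theta=\cos\theta\,e_1+\sin\theta\,e_2$. For a unit vector $v$ of $L=(Z\oplus\R e_1\oplus\R e_2)^\perp$, define
\[h(v)={\sf J}_k\big[\theta\mapsto\phi(Z\oplus\R u_\theta\oplus\R v)\big](\theta_0).\]
By the previous paragraph, $h(v_1)+h(v_2)=h(w_1)+h(w_2)$ for any two orthonormal bases of a plane of $L$. Up to signs, any two orthonormal bases of $L$ are connected by finitely many rotations of two basis vectors in their plane. So $h$ is a bounded frame function on $\Gr_1(L)$. Since $\dim L=d-n\ge3$, it is a quadratic form. In particular, ${\sf J}_k$ annihilates $\theta'\mapsto h(\cos\theta'e_3+\sin\theta'e_4)$ for all orthonormal $e_3,e_4\in L$.

This says that on the planes of any four-dimensional subspace of $Z^\perp$, the function $\psi(V)=\phi(Z\oplus V)$ satisfies the assumption of Proposition~\ref{prop:wave}. Every circle of $\Gr_n(\R^d)$ is the sum of such a $Z$ and of a circle of planes in such a subspace. The claim follows, with $k_n=\max(2,k')$.
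\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{The converse of the mean projection theorem}\label{sec:converse}

We allow again any $1\le n<d$. Let us call a function of a matrix \emph{quadratic} if it is a linear combination of products $p\,\overline q$, where $p$ and $q$ are minors, possibly empty. By Theorem~\ref{thm:KL}, quadratic functions are universal. The next result gives two properties that single them out.

\begin{theorem}\label{thm:converse}
Let $\Phi:\K^{n\times(d-n)}\to\CC$ be a universal Borel function.
\begin{enumerate}
\item If $\Phi$ is a polynomial in the entries of $A$ and their conjugates, then it is quadratic.
\item If $d\ne2n$ and $\Phi$ does not depend on the last column of $A$, then it is almost everywhere equal to a quadratic function of the other columns.
\end{enumerate}
\end{theorem}

In other words, for $d\neq 2n$, no identity such as \eqref{eq:example} survives when a single direction of $H^\perp$ is left unobserved. For $n=1$, this is close to the versions of Gleason's theorem for positive operator valued measures and Parseval frames \cite{Busch,BKN}.

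We now come to the setting of \cite{KL}. Fix $n,r\ge1$. A \emph{model} consists of a Polish space $S$, a Radon measure $\lambda$ on $S$, and continuous $\K$-valued functions $\varphi_1,\ldots,\varphi_n,f_1,\ldots,f_r$ which are orthonormal in $L^2(S,\lambda)$. To $(x_1,\ldots,x_n)\in S^n$ we attach the matrices $M=(\varphi_j(x_i))$ and $F=(f_j(x_i))$. The determinantal process $\X$ has density $\frac1{n!}|\det M|^2$ with respect to $\lambda^{\otimes n}$. The columns of $A_\X=M^{-1}F$ are the coordinates of the interpolants $\rP_\X f_1,\ldots,\rP_\X f_r$ in the basis $(\varphi_i)$. We call the model \emph{non-degenerate} if $\det M\ne0$ for $\lambda^{\otimes n}$-almost every $n$-tuple of distinct points. The coordinates in an orthonormal basis of $\K^d$ of the first $n+r\le d$ canonical vectors define a model on $S=\set d$, which is non-degenerate when the basis is generic.

\begin{theorem}\label{thm:continuous}
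Let $\Phi:\K^{n\times r}\to\CC$ be continuous.
\begin{enumerate}
\item The expectation $\E[\Phi(A_\X)]$ exists and is the same in all non-degenerate models if and only if $\Phi$ is quadratic.
\item It exists and is the same in all models if and only if $\Phi$ is a linear combination of minors, possibly empty, and of their conjugates.
\end{enumerate}
\end{theorem}

That these conditions are sufficient is the computation of Kassel and L\'evy, which we recall. Up to signs, the minors of $A$ are the maximal minors of $(I_n\ \,A)$. A quadratic function can thus be written as $\Phi(A)=q(I_n\ \,A)$, where
\[q(B)=\sum_{J,J'}c_{JJ'}\det B_J\,\overline{\det B_{J'}}\]
and $B_J$ denotes the $n\times n$ submatrix of $B$ with columns in $J$. We have $|\det M|^2\,\Phi(M^{-1}F)=q(M\ \,F)$, and the Andreieff identity gives
\begin{equation}\label{eq:defect}
\E[\Phi(A_\X)]=\sum_Jc_{JJ}-\frac1{n!}\int_{\{\det M=0\}}q(M\ \,F)\ \mathrm d\lambda^{\otimes n}.
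\end{equation}
The integral vanishes if the model is non-degenerate, and also if $J$ or $J'$ equals $\set n$ in every term. This proves Theorem~\ref{thm:KL} and the sufficiency in Theorem~\ref{thm:continuous}. Let us point out that a non-degeneracy assumption, which is not stated in \cite[Theorem 2.2]{KL}, is needed for the variance formula. If $n=1$ and $\varphi_1$, $f_1$ have disjoint supports, then $A_\X=0$ almost surely.

For the necessity, we will use an algebraic lemma. For $k=1$, it is the classical description of rank-one affine functions, see \cite[Chapter 5]{Dacorogna}.

\begin{lemma}\label{lem:rankone}
Let $p$ be a polynomial with complex coefficients in the entries of an $n\times r$ matrix. Assume that $t\mapsto p(A+tR)$ has degree at most $k$ for all $A,R\in\K^{n\times r}$ with $R$ of rank one. Then $p$ is a linear combination of products of $k$ minors, possibly empty.
\end{lemma}

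\begin{proof}
With $R=uv^\tp$, the assumption is a polynomial identity in $(A,u,v)$, so that it holds over $\CC$. The polynomials that satisfy it form a representation of $\mathrm{GL}_n(\CC)\times\mathrm{GL}_r(\CC)$, which is generated by its highest weight vectors. By Gaussian elimination, as in the proof of Proposition~\ref{prop:nonvanishing}, these are multiples of polynomials $\Delta_\kappa(A)$. Such a polynomial is a product of $\kappa_1$ minors, and has degree $\kappa_1$ in the entry $A_{11}$, so that $\kappa_1\le k$. It remains to observe that the span of the products of $k$ minors is stable under the group.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
(1) Let $\phi$ be defined by \eqref{eq:dictionary}. It is continuous on $\Omega$. Let $R=uv^*$ have rank one. As $t$ tends to infinity in $\K$, the subspace $V_{A+tR}$ converges to
\[V_\infty=\{(h,A^*h):h\perp u\}\oplus\K(0,v).\]
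If $d\ne2n$, then by Theorem~\ref{thm:gleason}, $\phi$ coincides on $\Omega$ with an element of $\cF$, so that $\phi(V_{A+tR})$ has a finite limit. If $d=2n$, then $\phi(V)+\phi(V^\perp)$ coincides with an element of $\cF$ on the open set where $V$ and $V^\perp$ both lie in $\Omega$. Moreover, $V_\infty^\perp\in\Omega$ as soon as $A^*(u^\perp)+\K v=\K^n$, which holds for a dense set of matrices $A$. For these, $\phi(V_{A+tR})$ has again a finite limit.

The number $D(A)$ is the sum of the squared moduli of the minors of $A$, and minors are affine in rank-one directions. Hence $|t|^{-2}\Phi(A+tR)$ has a finite limit, and the polynomial $\Phi(A+tR)$ is a linear combination of $1$, $t$, $\bar t$ and $|t|^2$. By density, this is true for all $A$. If $\K=\R$, we apply Lemma~\ref{lem:rankone} with $k=2$. If $\K=\CC$, we view $\Phi$ as an element of $\CC[A]\otimes\CC[\bar A]$, and apply the lemma with $k=1$ to each factor.

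(2) Write $A=(A'\ \,a)$, where $a$ is the last column. The entries of $D(A)\proj{V_A}$ are polynomials in the real coordinates of $A$. By Corollary~\ref{cor:universal}, $\Phi$ is almost everywhere equal to a polynomial divided by a power of $D$. This continuous function does not depend on $a$, so that it is a rational function of the real coordinates of $A'$. Suppose that its denominator, in lowest terms over $\CC$, has an irreducible factor $q_0$. Then $q_0$ does not involve $a$ and divides
\[D(A)=D'(A')+a^*\,\mathrm{adj}(I_n+A'A'^*)\,a,\qquad\text{where } D'(A')=\det(I_n+A'A'^*).\]
It therefore divides $D'$ and all the entries of the adjugate matrix. By Jacobi's formula, it divides all the first derivatives of $D'$, so that $q_0^2$ divides $D'$. Choose $A'$ with distinct singular values $s_i$, and such that the polynomial $t\mapsto q_0(tA')$ of the real variable $t$ is not constant. Its square divides $D'(tA')=\prod_i(1+t^2s_i^2)$, whose complex roots are simple. This is a contradiction.

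Thus $\Phi$ is almost everywhere equal to a polynomial, which is quadratic by (1). Setting $a=0$ shows that it is a quadratic function of $A'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:continuous}]
Only the necessity remains to be proved. For (1), choose $d>n+r$ with $d\ne2n$, and consider the models defined by the generic bases of $\K^d$. They show that $\Phi$, applied to the first $r$ columns, is a universal function on $\K^{n\times(d-n)}$. By Theorem~\ref{thm:converse} and continuity, this function is quadratic, and setting the other columns to zero shows that $\Phi$ is quadratic.

For (2), we know from (1) that $\Phi(A)=q(I_n\ \,A)$ is quadratic, and that the integral in \eqref{eq:defect} vanishes in every model. We claim that $q(B)=0$ for every $B=(M_0\ \,F_0)$ with $\det M_0=0$. By continuity and homogeneity, we may assume that any $n-1$ rows of $M_0$ are independent and that $B^*B<I_{n+r}$. For an isometry $U$ of $\K^{n+r}$, the columns of
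\[\begin{pmatrix}B\\ U\,(I_{n+r}-B^*B)^{1/2}\end{pmatrix}\]
are orthonormal, and define a model on a set of $2n+r$ points. If $U$ is Haar distributed, any $j$ of its rows span a uniformly distributed subspace. Hence, for almost every $U$, the only set of $n$ distinct points at which $\det M=0$ is that of the first $n$. The last term of \eqref{eq:defect} is then $-q(B)$, which proves the claim.

Let $R=uv^\tp$ have rank one, and let $\gamma\in\mathrm{GL}_n(\K)$ send $u$ to the first canonical vector. Then $|\det\gamma|^2\,\Phi(A+tR)=q(\gamma\ \ \gamma A+t\gamma R)$, and $t$ appears only in the first row. The coefficient of $|t|^2$ is the value of $q$ at a matrix with first row $(0\ \,v^\tp)$, which is zero by the claim. If $\K=\R$, Lemma~\ref{lem:rankone} with $k=1$ gives the result. If $\K=\CC$, we have shown that
\[\sum_{i,j,k,l}u_iv_j\,\overline{u_kv_l}\ \frac{\partial^2\Phi}{\partial A_{ij}\,\partial\bar A_{kl}}=0\qquad\text{for all }u,v,\]
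so that all these mixed derivatives vanish. Seen as a polynomial in $(A,\bar A)$, the function $\Phi$ is then equal to $\Phi(A,0)+\Phi(0,\bar A)-\Phi(0,0)$. Since it is quadratic, this is a linear combination of minors and of their conjugates.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
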